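\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\KP}{K}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{question}{\textsc{Question}}

\title{Which functions are Kolmogorov complexity functions?\\ One bit makes the difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauwens, Kozachinskiy and Shen proved that every upper semicomputable integer function satisfying the Kraft inequality is exactly the complexity function of some prefix-free algorithm. They asked whether this survives for conditional complexity, whether it has an analogue for plain complexity, and whether prefix-free and prefix-stable algorithms give the same conditional complexity functions.

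We show that all three answers are negative, even if equality is weakened to an upper bound and the functions are optimal up to $O(1)$. In each case the threshold is $1/2$: a function that uses at most half of the available space can be realized, and for every $\eps>0$ some function that uses at most $1/2+\eps$ of it cannot. It follows that the best constant in the conditional coding theorem is exactly two bits.

We also measure how much help is needed to do better. If $k$ algorithms are allowed and one of them should work for each condition, the threshold for the Kraft sum is $1-2^{-k}$. The oracles that realize our examples exactly are the oracles of PA degree in the prefix-stable case, and those that compute the halting problem in the prefix-free and plain cases.
\end{abstract}

\section{Complexity functions without algorithms}

An algorithm $V$, that is, a partial computable function on binary strings, has the complexity function
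\[
\KS_V(x)=\min\{|p|\colon V(p)=x\}.
\]
If $V$ has a second argument $y$ (a condition), we get $\KS_V(x\cnd y)$ in the same way. Such an algorithm is \emph{prefix-free} if, for each $y$, it is never defined on both a string $p$ and a proper extension of $p$. It is \emph{prefix-stable} if $V(p,y)=x$ implies $V(p',y)=x$ for all extensions $p'$ of $p$. A prefix-free algorithm can be extended to a prefix-stable one with the same complexity function. We fix optimal algorithms and write $\KS(x)$ for plain complexity and $\KP(x\cnd y)$ for conditional prefix complexity; see~\cite{suv} for background.

As long as additive constants are ignored, the algorithms can be removed from these definitions. A function with natural values is \emph{upper semicomputable} if it is the limit of a computable non-increasing sequence of total functions.

\begin{definition}
A \emph{Kraft function} is an upper semicomputable function $f(x\cnd y)$ whose \emph{Kraft sum} $S_f(y)=\sum_x2^{-f(x\cnd y)}$ is at most $1$ for every $y$. For a function $f(x)$ of one argument, the set $\{x\colon f(x)=n\}$ is its \emph{level} $n$.
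\end{definition}

Up to $O(1)$, the function $\KP$ is the smallest Kraft function, and $\KS$ is the smallest upper semicomputable function with at most $2^n$ strings on each level $n$.

Bauwens, Kozachinskiy and Shen~\cite{bks} studied what happens when constants are not ignored. For unconditional prefix complexity they found that nothing is lost: the Kraft functions, the functions $\KS_V$ for prefix-free $V$, and the functions $\KS_V$ for prefix-stable $V$ form the same class~\cite[Proposition~2(a)]{bks}. (Throughout, we consider only functions that are finite everywhere.) Their proof is non-uniform, and they left three questions open.
\begin{itemize}
\item Is every upper semicomputable function with at most $2^n$ strings on each level $n$ equal to some $\KS_V$? (Question~3 in~\cite{bks}.)
\item Is every conditional Kraft function equal to $\KS_V$ for some prefix-free, or at least prefix-stable, $V$? (Question~4.)
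\item Is the conditional complexity function of a prefix-stable algorithm always that of a prefix-free one? (Question~5.)
\end{itemize}

The textbook argument gives a positive answer in all three cases if we add $1$ to the function, or, more generally, if the function uses only half of the space. We prove that the fraction $1/2$ cannot be increased at all. For every $\eps>0$ we construct the following three functions $f$. The last two columns list exactly the oracles relative to which a suitable $V$ exists.
\begin{center}
\begin{tabular}{p{72mm}|l|c|c}
function $f$ & class of $V$ & $\KS_V\le f$ & $\KS_V=f$\\ \hline
$f=\KP+O(1)$, a conditional Kraft function with $S_f\le 1/2+\eps$ (Proposition~\ref{main}) & prefix-stable & PA & PA\\ \hline
$f=\KS_U$ for a universal conditional prefix-stable $U$ with halting probability at most $1/2+\eps$ (Proposition~\ref{stable}) & prefix-free & PA & $\ge_T\mathbf 0'$\\ \hline
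$f=\KS+O(1)$, upper semicomputable, with at most $(1/2+\eps)2^n$ strings on each level $n$ (Proposition~\ref{plain}) & arbitrary & PA & $\ge_T\mathbf 0'$
\end{tabular}
\end{center}
Here PA stands for the oracles of PA degree; the definition is recalled below. These oracles are not computable, so all three questions have negative answers. The first row is the case $k=1$ of a result about lists of $k$ algorithms, for which the threshold is $1-2^{-k}$.

The first row is the most delicate one. A description $p$ occupies the \emph{cone} of all infinite sequences that extend $p$. When the complexity of $x$ drops by one, a prefix-free algorithm has to find a new cone. A prefix-stable algorithm may instead double the old cone in place. Allocation games with growing cones go back to G\'acs~\cite{gacs} and were developed by Day~\cite{day}; see also~\cite[Section~5.5]{suv}. They use deep trees of objects to force an unbounded loss. We borrow their basic dilemma: room left for growth may never be used, and a cone with no such room may be outgrown. Obstruction by neighbors is also used in~\cite[Lemma~1]{bks}. Our objects have no tree structure, so the loss is bounded, and the problem is to find its exact value. We do not know of an earlier determination of this value.

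\section{Half of the space is enough}

We begin with the positive statements. They use the Kraft--Chaitin lemma: given a computable (finite or infinite) sequence of lengths $n_i$ with $\sum_i2^{-n_i}\le1$, one can compute, uniformly, pairwise incomparable strings of these lengths. For $k=1$ the following argument is the usual proof of the coding theorem of Levin and Chaitin~\cite{levin,chaitin}.

\begin{proposition}\label{upper}
\leavevmode

\textup{(a)}~Let $k\ge1$, and let $f$ be a Kraft function with $S_f(y)\le1-2^{-k}$ for all $y$. There are prefix-free algorithms $V_1,\ldots,V_k$ such that for every $y$ some $V_i$ satisfies $\KS_{V_i}(x\cnd y)=f(x\cnd y)$ for all $x$.

\textup{(b)}~If $f(x)$ is upper semicomputable and has at most $2^{n-1}$ strings on each level $n$, then $f=\KS_V$ for some algorithm $V$.
\end{proposition}

\begin{proof}
(a)~Given $y$, approximate the weights $2^{-f(x\cnd y)}$ from below, so that at each stage finitely many weights are non-zero and each of these is a power of $2$. The algorithm $V_i$ waits until their sum reaches some value $S_0\ge1-2^{1-i}$. It then requests, from the Kraft--Chaitin lemma, a description for each non-zero weight. Later it requests a new description whenever a weight changes. It stops if a request would make the total exceed $1$.

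A change from $w$ to $w'$ costs $w'\le2(w'-w)$. So the total cost is at most $S_0+2(S_f(y)-S_0)$. Choose $i\le k$ with $1-2^{1-i}<S_f(y)\le1-2^{-i}$. Then $V_i$ does start, its total cost is at most $1$, and all its requests are granted.

(b)~For each $n$ there are fewer than $2^n$ strings $x$ with $f(x)\le n$. Enumerate them and give them different $n$-bit descriptions.
\end{proof}

Let $\varphi_e$ be the standard numbering of partial computable functions. An oracle has \emph{PA degree} if it computes a total function $h\colon\mathbb N\to\{0,1\}$ such that $h(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Equivalently, it computes a member of every non-empty computably bounded $\Pi^0_1$ class. The halting problem $\mathbf 0'$ has PA degree, but so do some oracles strictly below it; see~\cite{gmn} for these facts.

\begin{proposition}\label{oracles}
\leavevmode

\textup{(a)}~Let $f$ be a Kraft function. Every oracle of PA degree computes a prefix-free $V$ with $\KS_V\le f$ and a prefix-stable $V$ with $\KS_V=f$. The halting problem computes a prefix-free $V$ with $\KS_V=f$.

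\textup{(b)}~Let $f(x)$ be upper semicomputable with at most $2^n$ strings on each level $n$. Every oracle of PA degree computes some $V$ with $\KS_V\le f$, and the halting problem computes some $V$ with $\KS_V=f$.
\end{proposition}

\begin{proof}
(a)~The functions $g\le f$ with natural values and all Kraft sums at most $1$ form a computably bounded $\Pi^0_1$ class that contains $f$. The oracle computes some member $g$. It also computes strings $q(x,y)$ of length $g(x\cnd y)$ that are incomparable for different $x$ and the same $y$. These are the prefix-free descriptions. For the prefix-stable version, let $V(p,y)=x$ if $p$ extends $q(x,y)$ and $|p|\ge f(x\cnd y)$; the latter condition is enumerable. With the halting problem we can take $g=f$.

(b)~The injective maps $q$ on strings with $|q(x)|\le f(x)$ form a non-empty computably bounded $\Pi^0_1$ class. Take a member and let $V=q^{-1}$. With the halting problem we compute $f$ and can arrange that $|q(x)|=f(x)$.
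\end{proof}

The maps $q$ are the \emph{compression functions} of Nies, Stephan and Terwijn~\cite{nst}. Computing one for $\KS$ requires PA degree~\cite{kms}, while computing one for unconditional prefix complexity does not~\cite{gmn}. Those lower bounds concern the total map from strings to their descriptions. Ours concern only the partial map from descriptions to strings, which for $f=\KS$ needs no oracle at all.

\section{How to play against an oracle}

Counterexamples in this area are often obtained from games in which the function reacts to the algorithm that tries to realize it~\cite{msv}. Our functions must be semicomputable without an oracle, so they cannot watch an opponent who has one. Instead, we let arbitrary computations dictate the moves, and show that some choice of computations dictates the right ones.

Let $\psi(e)=\varphi_e(e)\bmod2$, and fix a number $T\ge1$ of moves. For a tuple $y=(e_1,\ldots,e_T)$, let $\sigma(y)$ be the longest string $\psi(e_1)\ldots\psi(e_t)$ all of whose bits are defined. Given $y$, we can enumerate the prefixes of $\sigma(y)$, but we cannot tell when the last one has appeared. We write $\sigma_j$ for the prefix of length $j$ of a string $\sigma$.

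\begin{definition}
A \emph{rule} is a partial function $b(y,\tau)$ with values in $\{0,1\}$, where $y\in\mathbb N^T$ and $|\tau|<T$, such that $b(y,\sigma(y))$ is defined whenever $|\sigma(y)|<T$. A string $\sigma$ \emph{obeys} the rule for $y$ if $\sigma_{j+1}=\sigma_j\,b(y,\sigma_j)$ for all $j<|\sigma|$.
\end{definition}

\begin{lemma}\label{rule}
Let $b$ be a rule that is partial computable with oracle $A$. Assume either that $A$ does not have PA degree, or that $A$ does not compute $\mathbf 0'$ and $b$ never takes the value $1$. Then for some $y$ the string $\sigma(y)$ has length $T$ and obeys $b$ for $y$.
\end{lemma}

The induction below follows the pattern of the proof that every bounded diagonally non-computable function has PA degree~\cite{jockusch}, and of the non-speedup theorem~\cite{bggo}.

\begin{proof}
We prove the following for $t=0,\ldots,T$: \emph{for all $e_{t+1},\ldots,e_T$ there are $e_1,\ldots,e_t$ such that $\psi(e_1)\ldots\psi(e_t)$ is defined and obeys $b$ for $y=(e_1,\ldots,e_T)$}. The case $t=0$ is trivial, and the case $t=T$ is the lemma.

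Suppose that the claim holds for $t$ and fails for $t+1$. Fix $e_{t+2},\ldots,e_T$ for which it fails. Given $e$, put $e_{t+1}=e$ and search, using $A$, for $e_1,\ldots,e_t$ as in the claim for $t$. Let $y$ be the resulting tuple, and let $\tau=\psi(e_1)\ldots\psi(e_t)$.

If $\psi(e)$ is undefined, then $\tau=\sigma(y)$, so $b(y,\tau)$ is defined. If both $\psi(e)$ and $b(y,\tau)$ are defined, they differ, by the choice of $e_{t+2},\ldots,e_T$. So we can compute $\psi(e)$ and $1-b(y,\tau)$ in parallel and let $h(e)$ be the first answer. Then $h$ is a total $A$-computable extension of $\psi$, and $1-h$ shows that $A$ has PA degree. If $b$ never takes the value $1$, then $h(e)=0$ if and only if $\psi(e)=0$, so $A$ computes $\mathbf 0'$. Under either assumption we have a contradiction.
\end{proof}

\section{Conditional prefix complexity: functions vs algorithms}

\subsection{A knockout tournament}

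Fix integers $d,N\ge1$, and let $\delta=2^{-d}$ and $n=N+d$. The \emph{players} are the strings in $X=\{0,1\}^N$. For a string $\sigma$ of length at most $N$, put
\[
g_\sigma(x)=n-|x\wedge\sigma|,
\]
where $x\wedge\sigma$ is the longest common prefix of $x$ and $\sigma$. Extending $\sigma$ can only decrease $g_\sigma$.

Think of the bits of $\sigma$ as the results of rounds $0,1,\ldots$ of a tournament. Round $j$ is played by the set $X_j$ of players that extend $\sigma_j$. At that moment each of them has weight $s_j=2^{j-n}$, and together they weigh $\delta$. Half of them, those in $X_{j+1}$, are the \emph{winners}, and their weights double. The others are the \emph{losers}, and their weights never change again. Hence
\begin{equation}\label{sum}
\sum_{x\in X}2^{-g_\sigma(x)}=\delta+|\sigma|\,\delta/2.
\end{equation}
So a round adds $\delta/2$ to the Kraft sum. We will see that a well-chosen result makes it cost $\delta$ to a prefix-stable algorithm.

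Fix a prefix-stable partial function $V$ and a condition $y$. A \emph{response} of $V$ to $\tau$ is a choice, for each $x\in X$, of a description of $x$ of length exactly $g_\tau(x)$. Descriptions can be extended, so a response exists if and only if $\KS_V(x\cnd y)\le g_\tau(x)$ for all $x\in X$.

We need to allow for algorithms that skip some rounds. Let $|\sigma|=N$, and let $R\subset\{0,\ldots,N\}$ be non-empty. Suppose that for each $t\in R$ a response of $V$ to $\sigma_t$ is given, and let $I_t(x)$ be the cone of the description of $x$ in it. Cones of different players are disjoint, even if they come from different responses.

The \emph{parent} of a cone is the cone of twice its measure that contains it. For $t\in R$, call a player $x\in X_t$ \emph{blocked} in round $t$ if the parent of $I_t(x)$ meets some $I_u(z)$ with $z\ne x$, $u\in R$ and $u\le t$. Otherwise call it \emph{free}. For $t<N$, call a result of round $t$ (a value of the next bit) \emph{good} if
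\begin{equation}\label{good}
\#\{\text{blocked winners}\}+\#\{\text{free losers}\}\ \ge\ \#X_t/2.
\end{equation}
Each player in $X_t$ is counted on the left for exactly one of the two results. So a good result exists, and it can be found from the responses given up to round $t$.

\begin{lemma}\label{tournament}
Let $\ell=\max R$. If the result of every round $t\in R\setminus\{\ell\}$ is good, then $\ell+1+\#R\le2/\delta$.
\end{lemma}

\begin{proof}
For each $j\le\ell$ let $j^*$ be the least element of $R$ that is at least $j$. In round $j$ we charge cones to some of the players in $X_j$:
\begin{itemize}
\item if $j<\ell$ and $j\in R$, each blocked player $x$ (winner or loser) is charged $I_j(x)$, and each free loser $x$ is charged the parent of $I_j(x)$;
\item if $j<\ell$ and $j\notin R$, each loser $x$ is charged $I_{j^*}(x)$;
\item if $j=\ell$, each $x\in X_\ell$ is charged $I_\ell(x)$.
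\end{itemize}
In every case $I_{j^*}(x)$ has measure $s_j$, and the charged cone is either $I_{j^*}(x)$ or its parent. Parents are charged only to free players, so
\begin{quote}
$(*)$ a cone charged to $x$ in round $j$ is disjoint from every $I_u(z)$ with $z\ne x$, $u\in R$ and $u\le j^*$.
\end{quote}

We claim that the charged cones are pairwise disjoint. Suppose that $J$, charged to $x$ in round $j$, meets another charge $J'$, made to $x'$ in round $j'\ge j$. Two cones that meet are nested.

Let $x\ne x'$. By $(*)$ the cone $J'$ misses $I_{j^*}(x)\subset J$, so $J'$ is strictly inside $J$. The measure of $J'$ is at least $s_{j'}$, and that of $J$ is at most $2s_j$. Therefore $j'=j$. But then $J$ contains $I_{j^*}(x')$, contrary to $(*)$.

Let $x=x'$. Then $j<j'$, so $x$ was a blocked winner in round $j\in R$, and $J=I_j(x)$. The cone $J'$ is larger than $J$, so it contains the parent of $J$. This parent meets some $I_u(z)$ with $z\ne x$ and $u\le j$, again contrary to $(*)$.

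It remains to add up the measures. A round of the first kind contributes $s_j$ for each loser, and another $s_j$ for each free loser and each blocked winner. By~\eqref{good} this is at least $\delta$. A round of the second kind contributes $\delta/2$, and round $\ell$ contributes $\delta$. So
\[
\ell\,\delta/2+(\#R-1)\,\delta/2+\delta\le1. \qedhere
\]
\end{proof}

\subsection{The threshold for $k$ algorithms}

Now we show that Proposition~\ref{upper}(a) is sharp for every $k$, even if the algorithms are prefix-stable and may use descriptions that are shorter than required.

\begin{proposition}\label{main}
For every $k\ge1$ and $\eps>0$ there is a Kraft function $f(x\cnd y)=\KP(x\cnd y)+O(1)$, with $S_f(y)\le1-2^{-k}+\eps$ for all $y$, that has the following property. Let $V_1,\ldots,V_k$ be prefix-stable algorithms, possibly using a common oracle that does not have PA degree. Then there is a condition $y$ such that for each $i$ some $x$ satisfies
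\[
\KS_{V_i}(x\cnd y)>f(x\cnd y).
\]
\end{proposition}

For $k=1$, this and Proposition~\ref{oracles}(a) give the first row of the table.

\begin{proof}
Choose $d$ so that $2\delta\le\min(\eps,2^{-k})$. Let $M=2/\delta$ and $N=M(1-2^{-k})$. Use $T=N$ moves, and identify conditions with tuples in $\mathbb N^T$ by a computable bijection. Define
\[
f(x\cnd y)=\min\bigl(g_{\sigma(y)}(x),\ \KP(x\cnd y)+d\bigr),
\]
where $g_\sigma(x)=\infty$ for $x\notin X$. This function is upper semicomputable. By~\eqref{sum},
\[
S_f(y)\le\delta+N/M+\delta=1-2^{-k}+2\delta.
\]
So $f$ is a Kraft function with the required bound. Since $f\le\KP+d$, we have $f=\KP+O(1)$.

Suppose that for every $y$ some $V_i$ satisfies $\KS_{V_i}(x\cnd y)\le f(x\cnd y)$ for all $x$. Given $y$ and $\tau$, search in a fixed order, using the oracle, for an index $i$ and a response of $V_i$ to $\tau$. Call the first index found the \emph{owner} of $\tau$, and keep its response. The search succeeds whenever $\tau$ is a prefix of $\sigma(y)$, because then $f(x\cnd y)\le g_\tau(x)$.

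To compute $b(y,\tau)$, perform this search for all prefixes of $\tau$. Let $R$ be the set of all $t\le|\tau|$ such that $\tau_t$ has the same owner as $\tau$. Output a result of round $|\tau|$ that is good for the responses with indices in $R$. This is a rule. By Lemma~\ref{rule}, for some $y$ the string $\sigma=\sigma(y)$ has length $N$ and obeys it.

All $N+1$ prefixes of $\sigma$ have owners. Renumber the $m\le k$ algorithms that own something so that the lengths of their longest prefixes are $\ell_1<\dots<\ell_m$. Let $a_i$ be the number of prefixes owned by the first $i$ of them, with $a_0=0$. Then $a_i\le\ell_i+1$. Lemma~\ref{tournament}, applied to the $i$th algorithm, gives
\[
a_i+(a_i-a_{i-1})\le\ell_i+1+(a_i-a_{i-1})\le M,
\]
that is, $M-a_i\ge(M-a_{i-1})/2$. Hence $a_m\le M(1-2^{-m})\le N$. But $a_m=N+1$, a contradiction.
\end{proof}

It is instructive to compare two uses of one extra bit. If it is added to every description, all Kraft functions can be realized. If it is a hint that depends only on the condition ($k=2$), it covers Kraft sums up to $3/4$ and no further. No bounded number of such hint bits covers all Kraft functions.

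We also see that the non-uniformity in~\cite[Proposition~2(a)]{bks} is necessary. No algorithm converts a program for an arbitrary unconditional Kraft function with sum at most $1-2^{-k}+\eps$ into a list of $k$ prefix-stable algorithms one of which realizes it. Otherwise we could apply it to $f(\,\cdot\cnd y)$ for each $y$.

\subsection{The constant in the coding theorem}

A \emph{conditional semimeasure} is a function $m(x\cnd y)\ge0$ with $\sum_xm(x\cnd y)\le1$ for all $y$. The usual proof of the coding theorem loses one bit by rounding and another because $m$ is only approximated from below. In the unconditional case the second bit can be saved, by~\cite[Proposition~2(a)]{bks}. In the conditional case both losses are real, and they add up.

\begin{proposition}\label{coding}
For every positive lower semicomputable conditional semimeasure $m$ there is a prefix-free $V$ with $\KS_V(x\cnd y)\le-\log_2m(x\cnd y)+2$ for all $x,y$. For every $c<2$ there is such an $m$, maximal up to a constant factor, for which no prefix-stable $V$ satisfies $\KS_V(x\cnd y)\le-\log_2m(x\cnd y)+c$ for all $x,y$.
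\end{proposition}

\begin{proof}
The least integer $f(x\cnd y)$ with $2^{-f(x\cnd y)}<m(x\cnd y)$ is a Kraft function, and $f\le-\log_2m+1$. Apply Proposition~\ref{upper}(a) with $k=1$ to $f+1$.

For the lower bound, choose a rational $\theta>1/2$ with $c+\log_2\theta<1$. Take $f$ from Proposition~\ref{main} with $k=1$ and $S_f\le\theta$, and let $m=2^{-f}/\theta$. This semimeasure is maximal because $f=\KP+O(1)$. We have $-\log_2m+c<f+1$. Complexities are integers, so the inequality in question would imply $\KS_V\le f$.
\end{proof}

\section{Prefix-stable vs prefix-free}

The previous example does not separate the two kinds of algorithms, since it defeats both. To separate them, we have to provide the cones ourselves.

Recall that a prefix-stable $U$ is \emph{universal} if for every prefix-stable $V$ there is a string $v$ with $U(vp,y)\simeq V(p,y)$ for all $p,y$. Its \emph{halting probability} for $y$ is the measure of the union of the cones of all $p$ with $U(p,y)$ defined. This probability is an upper bound for the Kraft sum of $\KS_U$. So if it never exceeds $1/2$, Proposition~\ref{upper}(a) gives a prefix-free algorithm with the same complexity function.

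\begin{proposition}\label{stable}
For every $\eps>0$ there is a universal prefix-stable algorithm $U(p,y)$, with halting probability at most $1/2+\eps$ for every $y$, such that for every oracle $A$:

\textup{(a)}~$A$ computes a prefix-free $V$ with $\KS_V\le\KS_U$ if and only if $A$ has PA degree;

\textup{(b)}~$A$ computes a prefix-free $V$ with $\KS_V=\KS_U$ if and only if $A$ computes $\mathbf 0'$.
\end{proposition}

\begin{proof}
The ``if'' parts follow from Proposition~\ref{oracles}(a). Choose $d\ge2$ so that $\delta=2^{-d}$ satisfies $3\delta\le\eps$, and let $\theta=1/(2-\delta)$.

We first describe a procedure that reads bits and hands out descriptions. The cone of $1^d$ is set aside. The rest of the space is \emph{vacant} until a description covers it. The procedure works in passes $j=1,2,\ldots$\,. Pass $j$ begins by listing all strings $q$ of length $jd$ whose cones are vacant. For each $q$ in turn it does the following.
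\begin{itemize}
\item It takes a new object $x$ and gives it the description $q0^d$.
\item It reads a bit. If the bit is $0$ and the current description of $x$ is longer than $q$, it removes the last zero, gives $x$ this shorter description, and repeats this step. Otherwise $x$ is \emph{finished}.
\item Once $x$ is finished, the procedure stops if the cones handed out so far cover measure greater than $\theta$.
\end{itemize}

At the start of pass $j$ the vacant set is a union of cones of strings of length $jd$, and a complete pass covers at least a fraction $\delta$ of it. The vacant set initially has measure $1-\delta>\theta$. So the procedure stops within a number of passes that is bounded independently of the input. Let $T$ bound the number of bits it reads, and let $c>d$ exceed the lengths of all descriptions it can hand out. One object covers measure at most $\delta$, so the covered measure never exceeds $\theta+\delta$.

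Identify conditions with tuples in $\mathbb N^T$. Given $y$, run the procedure on the bits of $\sigma(y)$ as they appear. Let $U(p,y)=x$ if $p$ extends a description given to $x$. Also let $U(1^cp,y)\simeq U_0(p,y)$, where $U_0$ is a universal prefix-stable algorithm. Then $U$ is prefix-stable and universal. Its halting probability is at most $\theta+2\delta\le1/2+3\delta$.

Suppose that the procedure has read $\tau$ and asks for another bit. Let $x_\tau$ be its current object and $\ell_\tau$ the length of the current description. If $\tau=\sigma(y)$, then $\KS_U(x_\tau\cnd y)=\ell_\tau$, by the choice of $c$.

(a)~Let $V$ be prefix-free and $A$-computable with $\KS_V\le\KS_U$, where $A$ does not have PA degree. To compute $b(y,\tau)$, search for a $V$-description of $x_\tau$, given $y$, of length at most $\ell_\tau$. Output $0$ if the description found has length $\ell_\tau$, and $1$ if it is shorter. If the procedure has already stopped on $\tau$, output $0$. This is a rule, so by Lemma~\ref{rule} some $\sigma(y)$ of length $T$ obeys it.

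For this $y$ the procedure stops. Consider one of its objects $x$, and let $w$ be the measure of its final cone. If the last bit read for $x$ was $1$, then $x$ has a $V$-description whose cone has measure at least $2w$. Otherwise $d+1$ zeros were read for $x$, and it has $V$-descriptions with cones of measures $w,w/2,\ldots,\delta w$. These cones are disjoint, since $V$ is prefix-free. In both cases $V$ spends at least $(2-\delta)w$ on $x$. In total it spends more than $(2-\delta)\theta=1$, which is impossible.

(b)~Let $V$ be prefix-free and $A$-computable with $\KS_V=\KS_U$, where $A$ does not compute $\mathbf 0'$. Now search for a description of $x_\tau$ of length exactly $\ell_\tau$, and output $0$ when one is found (or if the procedure has stopped). This is a rule that never takes the value $1$. Lemma~\ref{rule} and the same count give a contradiction.
\end{proof}

\section{Plain complexity: counting vs describing}

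In the plain case no conditions are needed, because different games can be played on different levels. We start with a simple example. It shows that no restriction on the sizes of levels can characterize the functions $\KS_V$ among upper semicomputable functions.

\begin{proposition}\label{nocount}
There are two upper semicomputable functions that differ by a permutation of the set of strings, such that exactly one of them has the form $\KS_V$. Moreover, it is a $\Sigma^0_3$-complete problem to decide whether an upper semicomputable function, given by a program for its approximations, has this form.
\end{proposition}

\begin{proof}
Split the set of strings computably into blocks $B_e$ of size $2^{3e+1}$ and single strings $z_e$, for $e\in\mathbb N$. Let $W$ be an enumerable set, and write $n=3e+1$. Initially $h_W$ equals $n$ on $B_e$ and $n+1$ on $z_e$. If $e$ enters $W$, the first string of $B_e$ moves to level $n-1$, and $z_e$ moves to level $n$.

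Suppose that $h_W=\KS_V$. Then $e\notin W$ if and only if all strings in $B_e$ have $n$-bit descriptions: in that case no $n$-bit description is left for $z_e$. So $W$ is decidable. Conversely, if $W$ is decidable, then $h_W$ is computable and has at most $2^n$ strings on each level $n$, so it has the form $\KS_V$. Decidability of $W$ is a $\Sigma^0_3$-complete property~\cite{soare}. Having the form $\KS_V$ is a $\Sigma^0_3$ property, since equality of two enumerable overgraphs is $\Pi^0_2$.

Now let $h'_W$ be defined similarly, except that $B_e$ never moves and $z_e$ goes directly to level $n-1$. This is a complexity function for every $W$, and it differs from $h_W$ by a permutation. Take $W$ undecidable.
\end{proof}

For unconditional prefix complexity the corresponding problem is only $\Pi^0_1$: by~\cite{bks}, it is the Kraft inequality.

The function $h_W$ fills some levels completely, and it is easy to get $\KS_V\le h_W$. The tournament gives a much stronger example, which shows that Proposition~\ref{upper}(b) is sharp.

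\begin{proposition}\label{plain}
For every $\eps>0$ there is an upper semicomputable function $f(x)=\KS(x)+O(1)$, with at most $(1/2+\eps)2^n$ strings on each level $n$, such that for every oracle $A$:

\textup{(a)}~$A$ computes some $V$ with $\KS_V\le f$ if and only if $A$ has PA degree;

\textup{(b)}~$A$ computes some $V$ with $\KS_V=f$ if and only if $A$ computes $\mathbf 0'$.
\end{proposition}

\begin{proof}
Choose $d\ge2$ so that $\delta=2^{-d}$ satisfies $2\delta\le\eps$. Let
\[
m=2^d+1,\qquad L=2^{d+1},\qquad T=mL.
\]
Number the tuples $y\in\mathbb N^T$ computably by $\nu=0,1,\ldots$\,. To the tuple number $\nu$ assign $n=d+(\nu+1)(L+m+1)$ and the levels $n-L-m,\ldots,n$. Different tuples get disjoint sets of levels.

For each $y$ we run $m$ tournaments of $L$ rounds, one after another. The players of the $i$th one are the triples $(y,i,x)$ with $x\in\{0,1\}^{n-d}$, computably encoded by distinct strings. Cut $\sigma(y)$ into blocks of $L$ bits, and let $\tau^{(i)}$ be the $i$th block, which may be incomplete or empty. Put
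\[
g(y,i,x)=\begin{cases}
\infty&\text{if }|\sigma(y)|<(i-1)L,\\
n-|x\wedge\tau^{(i)}|&\text{if }(i-1)L\le|\sigma(y)|<iL,\\
n-|x\wedge\tau^{(i)}0^i|&\text{if }iL\le|\sigma(y)|.
\end{cases}
\]
The padding $0^i$ keeps the last winners of different tournaments on different levels. Let $g=\infty$ on all other strings, and let $f=\min(g,\KS+d)$. The values of $g$ only decrease as $\sigma(y)$ grows, so $f$ is upper semicomputable.

Let us count the strings on level $n-j$ of $g$. Consider a tournament that has started, and let $\rho$ be its string $\tau^{(i)}$ or $\tau^{(i)}0^i$. It contributes $(\delta/2)2^{n-j}$ strings if $j<|\rho|$, twice as many if $j=|\rho|$, and none otherwise. The lengths $|\rho|$ are different for different $i$. So the level has at most $(m+1)(\delta/2)2^{n-j}=(1/2+\delta)2^{n-j}$ strings. The function $\KS+d$ has at most $\delta2^r$ strings on any level $r$. Hence $f$ has at most $(1/2+2\delta)2^r\le2^r$ strings on level $r$. It follows that $f=\KS+O(1)$, and Proposition~\ref{oracles}(b) gives the ``if'' parts.

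A string of length $(i-1)L+j$, where $0\le j<L$, specifies round $j$ of tournament $i$. Its players are the triples $(y,i,x)$ such that $x$ extends the last $j$ bits of the string. There are $\delta2^{n-j}$ of them. If the string is $\sigma(y)$, then $g=n-j$ on all of them.

(a)~Let $V$ be $A$-computable with $\KS_V\le f$, where $A$ does not have PA degree. The rule finds, for each player of the current round, a description of length at most $n-j$. Call the player \emph{blocked} if this length is $n-j$, and \emph{free} otherwise. The rule outputs a result satisfying~\eqref{good}. By Lemma~\ref{rule}, some $\sigma(y)$ of length $T$ obeys it.

In each round, charge the descriptions found for the losers and for the blocked winners. No description is charged twice. Indeed, different players have different descriptions, a loser does not play again, and a blocked winner gets only shorter descriptions in later rounds.

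Give a string $p$ the weight $2^{-\max(|p|,\,n-L)}$. A description charged in round $j$ weighs at least $2^{j-n}$, and that of a free loser weighs at least twice as much, since $j<L$. By~\eqref{good}, each round contributes at least $\delta$. The total is at least $mL\delta=L+2$. However, the strings of lengths $n-L,\ldots,n$ weigh $L+1$ in total, and all shorter strings together weigh less than $1$. This is a contradiction.

(b)~Let $V$ be $A$-computable with $\KS_V=f$, where $A$ does not compute $\mathbf 0'$. Let $b$ output $0$ once every player of the current round is seen either to have a $V$-description of length exactly $n-j$, or to have complexity $\KS$ less than $n-j-d$. By the definition of $f$, this is a rule. Take $y$ from Lemma~\ref{rule}, and consider round $0$ of all $m$ tournaments. These rounds involve $m2^{n-d}=2^n+2^{n-d}$ players. At most $2^n$ of them have $n$-bit descriptions, and fewer than $2^{n-d}$ have complexity less than $n-d$. This is again a contradiction.
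\end{proof}

All our lower bounds are worst-case: they force an extra bit for some strings, and these may carry little weight.

\begin{question}
What is the infimum of all $r$ such that for every Kraft function $f$ some prefix-stable $V$ satisfies
\[
\sum_x2^{-f(x\cnd y)}\bigl(\KS_V(x\cnd y)-f(x\cnd y)\bigr)\le r
\]
for all $y$? Proposition~\ref{upper} shows that it is at most $1$.
\end{question}

\end{document}
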